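# Secrecy Gain of Semantic Access over Degraded Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic source has an observed part and a correlated semantic part, and an encoder may see the first alone or both. We study how much seeing both can raise the eavesdropper's equivocation about the semantics, at the same bandwidth, key rate and distortion. For a degraded wiretap channel, let $\lambda$ be the ratio of the secrecy rate to the eavesdropper's rate at the best capacity-achieving input, and suppose $0<\lambda<\infty$. If only the observation has a distortion constraint, the largest relative gain over all finite sources lies between $1/(\lambda+2\sqrt\lambda)$ and $1/(\lambda+\sqrt\lambda)$, and a refinement determines it within a factor of $1.55$. If both parts have distortion constraints that both encoders can meet, it equals $1/\lambda$. For $\lambda=0$ the gain is unbounded. For a quadratic Gaussian source with correlation $\rho$ over a Gaussian channel, the additive gain is at most $\frac12\log(1+\rho^2)$, which is the best channel-independent constant.

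## I. Introduction

In semantic communication, the meaning carried by data may be more sensitive than the data itself. The source model of Liu et al. [4] describes this with two correlated components, the semantics $S$ and the observation $U$. A transmitter usually has only $U$. If it also had $S$, it could steer its compression errors towards the sensitive part of the data. Kozlov, Mirmohseni and Tafazolli [1] placed this source on a degraded wiretap channel and introduced both encoder inputs in order to assess this gain. However, their outer bound is stated for both inputs and their inner bound for the richer one only, so the size of the gain was left undetermined.

In this paper, we bound the gain from both sides for every degraded channel. Our main result concerns finite sources with a distortion constraint on $U$ only. It is a square-root law: when the secrecy rate at capacity is a small fraction $\lambda$ of the eavesdropper's rate, access to $S$ can multiply the semantic equivocation by order $\lambda^{-1/2}$, and never by more, however large the alphabets are. The upper bound comes from an entropy inequality for conditionally independent copies of the semantics. The lower bound comes from an explicit source. Together they show how far an outer bound that covers both inputs can be improved by treating them separately. We also treat semantic distortion constraints, bounded semantic alphabets and Gaussian sources.

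The wiretap channel is due to Wyner [5], and Yamamoto [6] added lossy compression and a secret key. Yamamoto [7] also treated both encoder inputs on a noiseless link without a key. The extended version [2] of [1] compares the two inputs numerically for Gaussian and binary sources. Most recently, the exact single-letter region was obtained for each input on less noisy channels [3]. That result is our starting point. It expresses each region as a separate optimization, and our task is to compare the two uniformly over all sources. The closest comparison we know is in the privacy literature. Wang, Basciftci and Ishwar [8] show that, for data released in the clear, the two inputs are equivalent for every distortion measure exactly when the common information of $S$ and $U$ equals their mutual information. Rassouli and Gündüz [9] show that a useful and perfectly private release of a correlated Gaussian pair requires access to $S$.

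These works establish when a gain exists and evaluate it in examples. We are not aware of an earlier determination of its worst-case size on a wiretap channel.

## II. Problem Statement

We use the model of [1], with natural logarithms. The pairs $(S_i,U_i)$, $i\le k$, are i.i.d. with law $p_{S,U}$. A *finite source* has finite source and reconstruction alphabets and distortion measures $d_s,d_u$ with values in $[0,\infty)$. The transmitter and the legitimate receiver (Bob) share a uniform key $K$ that is independent of the source.

A stochastic encoder produces $X^n$ from $(U^k,K)$ in **case 1**, and from $(S^k,U^k,K)$ in **case 2**. Bob computes $(\hat S^k,\hat U^k)$ from $(Y^n,K)$, and the eavesdropper (Eve) observes $Z^n$. The channel is memoryless and degraded, $X\to Y\to Z$, with positive capacity to Bob. It either has finite alphabets or is the Gaussian channel of Section IV.

**Definition 1.** The region $\mathcal R_i$ consists of the tuples $(R,R_k,D_s,D_u,\Delta_s,\Delta_u,\Delta_{su})$ such that, for every $\epsilon>0$, some case $i$ code satisfies
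$$n/k\le R+\epsilon,\qquad \tfrac1k\log|\mathcal K|\le R_k+\epsilon,$$
$$\mathbb E d_s(S^k,\hat S^k)\le D_s+\epsilon,\qquad \mathbb E d_u(U^k,\hat U^k)\le D_u+\epsilon,$$
$$\tfrac1kH(A^k|Z^n)\ge\Delta_A-\epsilon\quad\text{for }A\in\{S,U,(S,U)\}.$$
Block distortions are per-letter averages, and $\Delta_A$ stands for $\Delta_s$, $\Delta_u$ or $\Delta_{su}$.

A *system* is a source together with parameters $(R,R_k,D_s,D_u)$ that can be met in case 1. We write $\Delta^{(i)}$ for its largest achievable $\Delta_s$ in case $i$.

**Definition 2.** The *gain* $G$ of a channel is the smallest number in $[0,\infty]$ such that
$$\Delta^{(2)}\le(1+G)\,\Delta^{(1)}$$
for every system with a finite source. The *masking gain* $G_0$ is defined in the same way over systems with $d_s\equiv0$.

Thus $G_0$ measures the use of $S$ for hiding alone, while $G$ also includes its use for describing $S$ to Bob.

Define
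$$C=\max_{p_X}I(X;Y),\qquad C_e=\min_{p_X:\,I(X;Y)=C}I(X;Z),\qquad \lambda=\frac{C-C_e}{C_e},$$
and let $p_X^*$ attain $C_e$. Put $\kappa=(C-C_e)/C$, which is $\lambda/(1+\lambda)$ for finite $\lambda$. For Gaussian and binary symmetric channels, $C-C_e$ is the secrecy capacity.

We need two lemmas. The first is known for finite channels. Appendix B gives a short proof that also covers the Gaussian channel.

**Lemma 1** ([3, Theorems 1–2 and Remarks 2–3]). *For a finite source, a tuple is in $\mathcal R_i$ if and only if there are an admissible input law $p_X$ and a test channel $p_{V|S,U}$ with the following properties. The output $V=(\hat S,\hat U)$ meets both distortion constraints, $S\to U\to V$ holds if $i=1$, and*
$$I(S,U;V)\le R\,I(X;Y),\tag{1}$$
$$\Delta_A\le\min\{H(A),\,H(A|V)+\Gamma\}\quad\text{for }A\in\{S,U,(S,U)\},\tag{2}$$
*where $\Gamma=R_k+R[I(X;Y)-I(X;Z)]$.*

The second lemma is our main tool. Given $(S,U,V)$, let $S'$ be drawn from $p_{S|U}$, conditionally independently of $(S,V)$ given $U$. Set
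$$\beta=H(S'|V),\qquad \xi=H(S|V)-H(S'|V),\qquad \zeta=I(S,U;V|S').$$

**Lemma 2.** *For any finite random variables $(S,U,V)$ with $\xi>0$,*
$$\xi^2\le2\beta\zeta+\xi\min\{\beta,\zeta\}.\tag{3}$$
*Consequently, for all finite $(S,U,V)$,*
$$H(S|V)\le H(S'|V)+2\sqrt{H(S'|V)\,I(S,U;V|S')}.\tag{4}$$

## III. Main Results

We call $d_s$ *metric* if it is the restriction of a pseudometric on a set containing $\mathcal S$ and $\hat{\mathcal S}$. We then put $\omega=\mathbb E d_s(S,S')$. The choice $d_s\equiv0$ is metric, with $\omega=0$. Define
$$g(\lambda)=\frac1{\lambda+\max\left\{\sqrt\lambda,\ \sqrt{2\lambda}-\frac12\min(\lambda,1)\right\}}.$$

**Theorem 1** (Converse). *Consider a finite source and a degraded channel.*

*(a) Let $0<\lambda<\infty$ and let $d_s$ be metric. If $(R,R_k,D_s,D_u,\Delta_s,\Delta_u,\Delta_{su})\in\mathcal R_2$, then*
$$(R,R_k,D_s+\omega,D_u,\Delta_s',\Delta_u,\Delta_{su})\in\mathcal R_1\tag{5}$$
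*with $\Delta_s'=\Delta_s/(1+g(\lambda))$. In particular, $G_0\le g(\lambda)$.*

*(b) If $0<\lambda<\infty$, then $G\le1/\lambda$. If $C_e=0$, then $G=0$.*

*(c) Let $d_s$ be metric, $|\mathcal S|\le m$, $m\ge3$ and $L=\log m$. For every $\lambda$, including zero, the implication in (a) holds with*
$$\Delta_s'=\left[\frac{1+\log L}{L}\big(\Delta_s-\log(2L)\big)-\frac1L\right]^+.$$

Appendix A contains the proof. The case 1 encoder draws its own sample of the semantics from $p_{S|U}$ and uses the case 2 test channel, a replacement that also underlies [8]. This costs $\xi$ in equivocation. By Lemma 2, a large relative loss requires a description of high rate. A high rate in turn requires many channel uses, and these supply secrecy of their own. Balancing the two effects gives the square root.

**Theorem 2** (Achievability). *Consider a degraded channel.*

*(a) If $0<\lambda<\infty$, then $G_0\ge1/(\lambda+2\sqrt\lambda)$. This bound is obtained from systems with no key and with full semantic secrecy, $\Delta^{(2)}=H(S)$, in case 2. If $\lambda=0$, then $G_0=\infty$.*

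*(b) If $0<\lambda<\infty$, then $G\ge1/\lambda$, even when only metric $d_s$ are allowed.*

*(c) If $Z=Y$, there are systems with $|\mathcal S|=m$, $d_s\equiv0$ and no key for which, as $m\to\infty$,*
$$\Delta^{(2)}=\log m-o(1),\qquad \Delta^{(1)}=\log\log m+1+o(1).$$

**Achievability proof outline.** For (a), think of the observation as a picture made of tiles, and of the semantics as the position and content of a random set of tiles. Bob accepts any copy of the picture with that many tiles blanked. The case 2 encoder blanks the sensitive tiles, while the case 1 encoder has to guess them. We optimize the fraction of blanked tiles. Appendix C gives all three constructions.

For $0<\lambda<\infty$, the two theorems give
$$\frac1{\lambda+2\sqrt\lambda}\le G_0\le g(\lambda)\le\frac1{\lambda+\sqrt\lambda},\qquad G=\frac1\lambda.\tag{6}$$
The ratio of $g(\lambda)$ to the lower bound is at most the smaller of $\frac{\sqrt\lambda+2}{\sqrt\lambda+1}$ and $\frac{\sqrt\lambda+2}{\sqrt\lambda/2+\sqrt2}$. The first decreases in $\lambda$, the second increases, and they cross at the value $2\sqrt2/(2\sqrt2-1)<1.55$. The ratio tends to $\sqrt2$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$.

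If $D_s$ can be met in case 1, the triangle inequality gives $\omega\le2D_s$. So the square-root bound holds with a metric semantic distortion constraint relaxed by a factor of three. Theorem 2(b) shows that some relaxation is necessary. Theorem 2(c) shows that Theorem 1(c) is sharp, including the additive constant $1$, at equivocation $\log m-o(1)$.

When $d_s\equiv0$, the bound on $\Delta_s$ in [1, Theorem 1] does not exclude full semantic secrecy in either case. For the systems of Theorem 2(a), this is the right answer in case 2. Every outer bound valid for both cases therefore overestimates their case 1 equivocation by a factor of at least $1+1/(\lambda+2\sqrt\lambda)$ in the limit. For the systems of Theorem 2(c), the overestimate is exponential.

## IV. Gaussian Case

### A. System model

The channel is $Y=X+N_1$, $Z=Y+N_2$, with independent Gaussian noises of variances $P_{N_1}>0$ and $P_{N_2}\ge0$, and average input power at most $P$. The input $\mathcal N(0,P)$ maximizes both $I(X;Y)$ and $I(X;Y)-I(X;Z)$ [13]. Hence
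$$C=\tfrac12\log\Big(1+\frac P{P_{N_1}}\Big),\qquad C_e=\tfrac12\log\Big(1+\frac P{P_{N_1}+P_{N_2}}\Big),$$
and we may take $\Gamma=R_k+R(C-C_e)$. For fixed noise powers with $P_{N_2}>0$, the difference $C-C_e$ tends to a positive constant as $P\to\infty$. By (6),
$$G_0=\Theta(\sqrt{\log P}),\qquad G=\Theta(\log P).$$

We now also take the source to be Gaussian, with squared-error distortions and with equivocation measured by differential entropy. After scaling, $S$ and $U$ have unit variance and correlation $\rho\in(0,1)$. Put
$$\eta=1-\rho^2,\qquad d=\min\{1,\ D_u,\ (D_s-\eta)/\rho^2\}.$$

### B. Equivocation gain

**Proposition 1** (Gaussian Converse). *For all $(R,R_k,D_s,D_u)$ that can be met in case 1,*
$$\Delta^{(1)}=\min\left\{h(S),\ \tfrac12\log\big(2\pi e(\eta+\rho^2d)\big)+\Gamma\right\},\tag{7}$$
$$\Delta^{(2)}-\Delta^{(1)}\le\tfrac12\log(1+\rho^2).\tag{8}$$

**Proposition 2** (Gaussian Achievability). *If $P_{N_2}=0$ and $R_k=0$, the supremum of $\Delta^{(2)}-\Delta^{(1)}$ over these parameters is $\frac12\log(1+\rho^2)$.*

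Both are proved in Appendix D. Unlike Theorem 1(a), the bound (8) needs no relaxation of $D_s$. It is always below half a bit per symbol.

### C. Numerical evaluation

The table evaluates (6) for the noise powers $P_{N_1}=0.10$ and $P_{N_2}=0.15$ of [1], which uses $P=1$. Intervals are rounded outwards.

| $P$ | $\lambda$ | $G_0$ | $G$ |
|---|---|---|---|
| 0.1 | 1.060 | [0.32, 0.48] | 0.94 |
| 1 | 0.490 | [0.52, 0.81] | 2.04 |
| 100 | 0.153 | [1.07, 1.60] | 6.55 |

The Gaussian source of [1] has $\rho^2=5/14$. By (8), its two encoder inputs differ by at most $0.221$ bit of semantic equivocation per symbol, wherever both can meet the distortions.

## V. Conclusion

We compared the two encoder inputs of the secure semantic communication model on degraded channels. For finite sources and $0<\lambda<\infty$, the worst-case relative gain in semantic equivocation is exactly $1/\lambda$. When only the observation has a distortion constraint, it is of order $1/(\lambda+\sqrt\lambda)$. We have not determined $G_0$ exactly. Our lower bound would be exact if (4) held with the constant $1$ in place of $2$, and we do not know whether it does.

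## Appendix A: Proof of Theorem 1

For (a) and (c), take $p_X$ and $V$ from Lemma 1 for the given case 2 tuple. If $I(X;Y)-I(X;Z)<C-C_e$, replace $p_X$ by $p_X^*$, which preserves (1) and (2). We may therefore assume
$$\Gamma\ge\kappa RC\ge\kappa I(S,U;V).\tag{9}$$

The triple $(S',U,V)$ defines a case 1 test channel for the same source. It has the same law of $(U,V)$, and
$$I(S',U;V)=I(U;V)\le I(S,U;V).$$
Hence (1), the constraint $D_u$, and the conditions on $\Delta_u$ and $\Delta_{su}$ still hold. The triangle inequality gives $\mathbb E d_s(S',\hat S)\le D_s+\omega$. By Lemma 1, (5) holds with semantic equivocation
$$\Delta'=\min\{H(S),\beta+\Gamma\}.$$
There is nothing to prove if $\Delta'\ge\Delta_s$. So assume $\delta:=\Delta_s-\Delta'>0$. Since $\Delta_s\le H(S)$, we then have $\Delta'=\beta+\Gamma$.

**Part (a).** The two bounds on $\Delta_s$ in (2) give
$$\delta\le\xi,\qquad \delta\le H(S)-\beta-\Gamma=I(S';V)-\Gamma.$$
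Because $S'\to(S,U)\to V$,
$$I(S,U;V)=I(S';V)+\zeta\ge\Gamma+\delta+\zeta.$$
Substituting this into (9), with $\kappa=\lambda/(1+\lambda)$, gives $\Gamma\ge\lambda(\delta+\zeta)$. Therefore
$$\Delta'\ge\lambda\delta+\beta+\lambda\zeta.\tag{10}$$

Since $\xi>0$, Lemma 2 shows that $\beta,\zeta>0$ and
$$2\sqrt{\beta\zeta}\ge\xi,\qquad \zeta\ge\frac{\xi^2}{2\beta}-\frac\xi2,\qquad \beta\ge\frac{\xi^2}{2\zeta}-\frac\xi2.$$
Combining each of these with the inequality of arithmetic and geometric means gives
$$\beta+\lambda\zeta\ge\xi\max\left\{\sqrt\lambda,\ \sqrt{2\lambda}-\tfrac\lambda2,\ \sqrt{2\lambda}-\tfrac12\right\}.$$
As $\xi\ge\delta$, (10) becomes $\Delta'\ge\delta/g(\lambda)$. This is $\Delta_s\le(1+g(\lambda))\Delta'$.

**Part (b).** Take any case 1 test channel for the system, and use the input $p_X^*$. Then $\Gamma\ge\kappa RC\ge\kappa I(S;V)$, so
$$\Delta^{(1)}\ge H(S|V)+\kappa I(S;V)\ge\kappa H(S)\ge\kappa\Delta^{(2)}.$$
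Here $1/\kappa=1+1/\lambda$, and $\kappa=1$ if $C_e=0$.

**Part (c).** Put $c=(1+\log L)/L\le1$, $\pi_u=p_{S|U=u}$ and $b_v=p_{S'|V=v}$. Given $(U,V)$, the variable $S'$ has law $\pi_U$. Hence
$$\beta=\mathbb E\left[\log\frac1{\pi_U(S)}+D(\pi_U\|b_V)\right].\tag{11}$$
Fix $(s,u,v)$ of positive probability, and write
$$p=\pi_u(s),\qquad z=-\log b_v(s),\qquad w=[\min(z,L)-\log L]^+\in[0,L].$$
Apply the variational lower bound on divergence to the function equal to $w$ at $s$ and zero elsewhere:
$$D(\pi_u\|b_v)\ge pw-\log\big(1+e^{-z}(e^w-1)\big)\ge pw-1/L.$$
Also, $\log(1/p)+pw\ge cw$ on $[0,L]$. Indeed, both sides are affine in $w$, the inequality is clear at $0$, and at $L$ it reads $pL\ge1+\log(pL)$. Thus (11) gives $\beta\ge c\,\mathbb Ew-1/L$.

Next, bound $H(S|V)$ by the cross-entropy with the distribution $\frac12(b_V+1/m)$:
$$H(S|V)\le\log2+\mathbb E\min(z,L)\le\log(2L)+\mathbb Ew.$$
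Using $\Gamma\ge c\Gamma$ and $\Delta_s\le H(S|V)+\Gamma$, we obtain
$$\Delta'=\beta+\Gamma\ge c\big(\Delta_s-\log(2L)\big)-1/L.\qquad\blacksquare$$

## Appendix B: Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** For the converse, let $(S,U,V)$ and $(X,Y,Z)$ be the source and channel variables at uniformly random positions. Then
$$kI(S,U;V)\le I(S^k,U^k;Y^n|K)\le nI(X;Y).$$
Degradedness gives
$$\begin{aligned}H(A^k|Z^n)&=H(A^k|Y^n)+I(A^k;Y^n|Z^n)\\&\le H(A^k|Y^n,K)+H(K)+\textstyle\sum_iI(X_i;Y_i|Z_i)\\&\le kH(A|V)+\log|\mathcal K|+n[I(X;Y)-I(X;Z)].\end{aligned}\tag{12}$$
The last step uses the concavity of $I(X;Y|Z)$ in $p_X$ [5]. Now let $\epsilon\to0$ and use compactness. For the Gaussian channel, first replace the input by $\mathcal N(0,P)$.

For achievability, assume $I(X;Y)>0$, since otherwise nothing needs to be sent.

*Source step.* Joint typicality encoding [14] gives an index $M$ with $H(M)\le k(I(S,U;V)+\epsilon)$. Its codeword is jointly typical with $(S^k,U^k)$ with high probability; in case 1 this uses the conditional typicality lemma. The distortions are thus met, and $H(S^k,U^k|A^k,M)\le k(H(S,U|A,V)+\epsilon)$. Therefore
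$$H(A^k|M)\ge kH(S,U)-H(M)-H(S^k,U^k|A^k,M)\ge k(H(A|V)-2\epsilon).$$

*Channel step.* Let $M$ be any finite index of a source block with $H(M)<kR'I(X;Y)$, where $R'\ge R$. We send $\ell$ independent such indices in $n=\lceil\ell kR'\rceil$ channel uses. Take a key of size $\lceil e^{\ell kR_k}\rceil$. For small $\epsilon>0$, take a private uniform dummy index on a set $\mathcal J$ of size $\lfloor e^{nI(X;Y)-\ell(H(M)+2\epsilon)}\rfloor$. Assign an independent $p_X^n$-distributed codeword to each triple of index sequence, key and dummy index.

Bob knows the key and searches the typical index sequences. He has at most $e^{nI(X;Y)-\ell\epsilon}$ candidates, so his error probability, averaged over the codebook $\mathcal C$, tends to zero.

For Eve, write $\mathbf A=A^{k\ell}$. Applying Jensen's inequality to the codewords that were not sent, as in [15], gives
$$I(\mathbf A;Z^n|\mathcal C)\le\mathbb E\log\frac{p(Z^n|\mathbf A,\mathcal C)}{p_Z^n(Z^n)}\le\mathbb E\log(1+e^T),$$
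where
$$T=\log\frac{p(M^\ell|\mathbf A)}{|\mathcal K||\mathcal J|}+\log\frac{p_{Z|X}^n(Z^n|X^n)}{p_Z^n(Z^n)}.$$
By the law of large numbers, $T/\ell$ converges in $L^1$ to a constant that is at most $I(A^k;M)-k\Gamma+2\epsilon$. Since $\log(1+e^T)\le\log2+T^+$, the leakage per source symbol is asymptotically at most
$$\left[\tfrac1kI(A^k;M)-\Gamma\right]^++2\epsilon.\tag{13}$$

The codebook average of the vector of distortions, leakages and input power lies in the convex hull of its values. Time sharing among finitely many codebooks, with independent keys, therefore attains it to any accuracy. For the Gaussian channel we use an input variance slightly below $P$. Combining the two steps, with $R'\downarrow R$ and $\epsilon\downarrow0$, gives (2). $\blacksquare$

**Proof of Lemma 2.** We use conditionally independent copies, a device due to Zhang and Yeung [10]. The resulting family of inequalities has quadratic coefficients, like that of Matúš [11]. The summation also resembles the cut-set bound for regenerating codes [12].

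We show that, for every integer $r\ge0$,
$$\zeta\ge\sum_{j=1}^r(\xi-j\beta),\qquad \beta\ge\sum_{j=1}^r(\xi-j\zeta).\tag{14}$$
Let $(S_j,V_j)$, $j\in\{*,0,1,\dots,r\}$, be conditionally i.i.d. given $U$, with law $p_{S,V|U}$. For $i\ne j$,
$$H(S_j|V_j)=\beta+\xi,\qquad H(S_i|V_j)=\beta,$$
$$I(U;V_j|S_i)\le I(S_j,U;V_j|S_i)=\zeta.$$

*First inequality.* By data processing and the chain rule,
$$\zeta\ge I(U;V_*|S_0)\ge\sum_{j=1}^rI(S_j;V_*|S_0^{j-1}).$$
Each term satisfies
$$\begin{aligned}I(S_j;V_*|S_0^{j-1})&\ge H(S_j|S_0^{j-1},V_j)-H(S_j|V_*)\\&\ge H(S_j|V_j)-H(S_0^{j-1}|V_j)-\beta\\&\ge\xi-j\beta.\end{aligned}$$

*Second inequality.* Expanding $I(S,U;V)$ in two ways gives $I(S;V)+I(U;V|S)=I(S';V)+\zeta$. Since $\xi=I(S';V)-I(S;V)$,
$$I(U;V|S)=\xi+\zeta.$$
By the chain rule,
$$\beta=H(S_*|V_0)\ge\sum_{j=1}^rI(S_*;V_j|V_0^{j-1}).$$
Fix $j$ and write $W=V_0^{j-1}$. Then
$$I(S_*;V_j|W)=I(S_*,S_j,U;V_j|W)-I(S_j,U;V_j|W,S_*).\tag{15}$$
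The subtracted term is at most $H(V_j|S_*)-H(V_j|S_j,U)=\zeta$. The first term is at least
$$\begin{aligned}I(U;V_j|S_j,W)&=I(U;V_j|S_j)-I(W;V_j|S_j)\\&\overset{(a)}{\ge}\xi+\zeta-I(W;U|S_j)\\&\overset{(b)}{\ge}\xi+\zeta-j\zeta.\end{aligned}$$
The equality and (a) use the chain $W\to(U,S_j)\to V_j$. Step (b) holds because the $j$ components of $W$ are independent given $(U,S_j)$, so that $I(W;U|S_j)\le\sum_{i=0}^{j-1}I(V_i;U|S_j)$. Thus (15) is at least $\xi-j\zeta$, which proves (14).

*Choice of $r$.* Suppose $\xi>0$. Letting $r\to\infty$ in (14) rules out $\beta=0$ and $\zeta=0$. Take $r=\lfloor\xi/\beta\rfloor$ and $f=\xi/\beta-r\in[0,1)$. Then
$$\zeta\ge r\xi-\frac{r(r+1)}2\beta=\frac{\xi(\xi-\beta)}{2\beta}+\frac\beta2f(1-f)\ge\frac{\xi(\xi-\beta)}{2\beta}.$$
So $\xi^2\le2\beta\zeta+\xi\beta$. The second inequality in (14) likewise gives $\xi^2\le2\beta\zeta+\xi\zeta$, which proves (3).

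Finally, $\min\{\beta,\zeta\}\le\sqrt{\beta\zeta}$, so (3) implies $(\xi-2\sqrt{\beta\zeta})(\xi+\sqrt{\beta\zeta})\le0$. This gives (4), which is trivial when $\xi\le0$. $\blacksquare$

## Appendix C: Proof of Theorem 2

All three constructions have $R_k=0$.

**Part (a).** Suppose first that $0<\lambda<\infty$. Fix integers $1\le a<t$, and let $q\to\infty$. The observation $U=(U_0,U_1,\dots,U_t)$ has independent uniform components. Each of $U_1,\dots,U_t$ takes $q$ values, and $U_0$ takes $\lfloor q^{\lambda(t-a)}/\binom ta\rfloor$ values. Let $B$ be an independent uniform $a$-subset of $\{1,\dots,t\}$, and set
$$S=(B,U_0,U_B).$$
A reconstruction names an $a$-subset $\hat B$ and gives values for $U_0$ and $U_{\hat B^c}$. Its distortion $d_u$ is $0$ if all these values are correct, and $1$ otherwise. Take $D_u=0$ and $d_s\equiv0$, and define $R$ by
$$RC=H(B,U_0)+(t-a)\log q=\big((1+\lambda)(t-a)+o(1)\big)\log q.$$

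*Case 2.* Use $V=(B,U_0,U_{B^c})$ and the input $p_X^*$. Then (1) holds with equality, and
$$I(S;V)=H(B,U_0)\le\lambda(t-a)\log q.$$
This inequality is equivalent to $I(S;V)\le\kappa RC=\Gamma$. Hence
$$\Delta^{(2)}=H(S)=\big(a+\lambda(t-a)+o(1)\big)\log q.$$

*Case 1.* A fixed $\hat B$ meets the rate and distortion constraints, so this is a system. Now take any test channel and input allowed by Lemma 1. Zero distortion forces $H(U|V)\le a\log q$, so
$$R\,I(X;Y)\ge I(U;V)\ge RC-\log\binom ta.$$
As $R\to\infty$, this forces $I(X;Y)\to C$. It follows that $I(X;Y)-I(X;Z)\le C-C_e+o(1)$, by compactness for a finite channel and by [13] for the Gaussian one. Therefore
$$\Gamma\le\big(\lambda(t-a)+o(1)\big)\log q.$$
The chain $S\to U\to V$ makes $B$ independent of $(U,V)$, so $\mathbb E|B\cap\hat B|=a^2/t$. Given $V$ and $B$, the only unknown part of $S$ is $U_{B\cap\hat B}$. Thus $H(S|V)\le\log\binom ta+(a^2/t)\log q$, and
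$$\Delta^{(1)}\le\big(a^2/t+\lambda(t-a)+o(1)\big)\log q.$$

With $\nu=a/(t-a)$, we conclude that
$$G_0\ge\frac{a-a^2/t}{a^2/t+\lambda(t-a)}=\frac1{\lambda+\nu+\lambda/\nu}.$$
Every positive rational $\nu$ is available. Letting $\nu\to\sqrt\lambda$ proves the bound.

If $\lambda=0$, take $U_0$ constant. Then $\Delta^{(2)}\ge a\log q$, and the case 1 bound is unchanged. So $1+G_0\ge t/a$, which is arbitrarily large.

**Part (b).** Let $U$ be uniform on $q\ge2$ values, let $F$ be an independent fair bit, and set $S=(U,F)$. A semantic reconstruction names one of the two components and gives a value for it. Let $d_s=1$ if the value is correct and $d_s=2$ otherwise. This extends to a metric on the disjoint union of $\mathcal S$ and $\hat{\mathcal S}$ by giving all other distinct pairs distance $2$. Take $D_s=1$, $d_u\equiv0$ and $RC=\log q$.

In case 2, the choice $V=F$ gives $\Delta^{(2)}\ge\log q$. In case 1, $V$ is independent of $F$ and must always be correct, so it must specify $U$. Then (1) forces $I(X;Y)=C$, and $\Delta^{(1)}=\log2+\kappa\log q$. Letting $q\to\infty$ gives $1+G\ge1/\kappa=1+1/\lambda$.

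**Part (c).** Here $\Gamma=0$ for every $R$, and we take $R$ large enough to convey $(S,U)$. Put $t=\lceil\log m\rceil$. Let $U$ be a uniform $t$-subset of $\{1,\dots,m\}$, and let $S$ be a uniform element of $U$. A reconstruction is a $(t-1)$-subset, with distortion $0$ if it is contained in $U$ and $1$ otherwise. Take $D_u=0$.

In case 2, the choice $V=U\setminus\{S\}$ gives
$$\Delta^{(2)}\ge\log(m-t+1)=\log m-o(1).$$
In case 1, every admissible $V$ has $\Pr\{S\notin V\}=1/t$. With $h_b$ the binary entropy,
$$H(S|V)\le h_b(1/t)+\Big(1-\frac1t\Big)\log(t-1)+\frac{\log m}t=\log t+\frac{\log m}t.$$
Hence $\Delta^{(1)}\le\log\log m+1+o(1)$. Theorem 1(c) gives the matching lower bound. $\blacksquare$

## Appendix D: Proofs of Proposition 1 and Proposition 2

The bound (12) holds for $A=S$ with differential entropies. The channel step (13) also applies, since it only needs $M$ to be finite. Its decoding errors add vanishing distortion by the Cauchy–Schwarz inequality, because the reconstructions are bounded and the source has finite fourth moments.

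**Proof of Proposition 1.** Write $S=\rho U+N$, with $N\sim\mathcal N(0,\eta)$ independent of $U$. In case 1, any estimate $\tilde S$ formed by Bob satisfies
$$\mathbb E(S-\tilde S)^2=\eta+\rho^2\,\mathbb E(U-\tilde S/\rho)^2.$$
Meeting both distortions is therefore equivalent to estimating $U$ with mean squared error at most $d$. This requires $d>0$ and $\frac12\log(1/d)\le RC$. It also lets Bob estimate $S$ with error $\eta+\rho^2d$, so (12) gives the upper bound in (7).

For achievability, let $M$ be the index of a Gaussian rate-distortion code for $U$, with distortion at most $d+\epsilon$ and rate at most $\frac12\log(1/d)+\epsilon$. The conditional entropy power inequality [14] gives
$$e^{2h(S^k|M)/k}\ge2\pi e\,(\eta+\rho^2de^{-2\epsilon}).$$
Then (13) completes the proof of (7).

For (8), by (12), (7) and $\Delta^{(2)}\le h(S)$, it suffices to show that every $V$ meeting the distortions satisfies
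$$h(S|V)\le\tfrac12\log\big(2\pi e(\eta+\rho^2d)\big)+\tfrac12\log(1+\rho^2).$$
The right side is continuous in $(D_s,D_u)$, so the slack in Definition 1 does not matter. The claim is immediate if $d=1$ or $\eta+\rho^2d=D_s$. In the remaining case $d=D_u$, estimating $S'$ by $\rho\hat U$ shows that $h(S'|V)$ is at most the first term. Moreover,
$$h(S|V)-h(S'|V)\le I(S';V|S)\le I(S';U|S)=\frac12\log\frac{1-\rho^4}{1-\rho^2},$$
because $S$ and $S'$ have correlation $\rho^2$. This equals the second term. $\blacksquare$

**Proof of Proposition 2.** Let $W=U-\rho S/(1+\rho^2)$ and $Q=1+\rho^2-\rho^4$. Direct computation gives
$$d_0:=\operatorname{Var}(U|W)=\frac{\eta\rho^2}Q,\qquad \operatorname{Var}(S|W)=\frac{\eta(1+\rho^2)^2}Q=(1+\rho^2)(\eta+\rho^2d_0).$$
Take $D_s=1$ and $D_u\in(d_0,1)$. A sufficiently fine finite quantization $M$ of $W$ meets both distortions. Choose $R$ large enough to send $M$ and to meet the distortions in case 1. Since $\Gamma=0$, (13) and (7) give
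$$\Delta^{(2)}-\Delta^{(1)}\ge h(S|W)-\tfrac12\log\big(2\pi e(\eta+\rho^2D_u)\big).$$
The right side tends to $\frac12\log(1+\rho^2)$ as $D_u\downarrow d_0$. $\blacksquare$

## References

[1] D. Kozlov, M. Mirmohseni and R. Tafazolli, "Secure semantic communication over wiretap channel," in *Proc. IEEE ITW*, 2024; arXiv:2405.03361.

[2] D. Kozlov, M. Mirmohseni and R. Tafazolli, "Secure semantic communication over wiretap channels: Rate-distortion-equivocation tradeoff," arXiv:2509.12142, 2025.

[3] D. Kozlov, M. Mirmohseni and R. Tafazolli, "Secure joint source-channel coding of multimodal semantic sources," arXiv:2605.14334, 2026.

[4] J. Liu, S. Shao, W. Zhang and H. V. Poor, "An indirect rate-distortion characterization for semantic sources: General model and the case of Gaussian observation," *IEEE Trans. Commun.*, 2022.

[5] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

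[6] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, 1997.

[7] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, 1983.

[8] Y. Wang, Y. O. Basciftci and P. Ishwar, "Privacy-utility tradeoffs under constrained data release mechanisms," arXiv:1710.09295, 2017.

[9] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500, 2017.

[10] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[11] F. Matúš, "Infinitely many information inequalities," in *Proc. IEEE ISIT*, 2007.

[12] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, 2010.

[13] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, 1978.

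[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop Inf. Theory*, 2013.
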